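# A Minimax Theorem for the Feedback Capacity of the Compound Finite-State Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-length coding over an arbitrary family of finite-state channels with common finite alphabets and state space, an unknown initial state, and feedback that may be partial or noisy. For deterministic feedback, Shrader and Permuter expressed the capacity as a limit of max-inf directed informations, in which one input distribution must suit the whole family. We show that the family can be split. When the irreducible components of the channels in its closure are grouped by the stationary law of input and feedback, the capacity equals that of the worst group. No ergodicity or indecomposability is assumed. If the output is returned through a known memoryless link, the compound capacity equals the least individual capacity in the closure, for every family, exactly when the link matrix has linearly independent rows. For noiseless output feedback, the maximum and infimum in the Shrader–Permuter formula can be exchanged, and a strong converse holds. For memoryless families with arbitrary feedback we obtain a single-letter formula.

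## I. Introduction

A code for a compound channel must be reliable on every member of a known family $\Theta$, although neither terminal is told which member is in use. For memoryless families without feedback, Blackwell, Breiman and Thomasian [2] and Wolfowitz [3] found the capacity to be $\max_{Q_X}\inf_\theta I(X;Y|\theta)$. Revealing $\theta$ to the encoder reverses the two optimizations and gives the worst individual capacity [3]. Feedback lets the encoder learn something about $\theta$, so one may ask how much of this reversal it provides.

Lapidoth and Telatar [4] found the capacity of a family of finite-state channels (FSCs) without feedback. Building on their work and on [5], Shrader and Permuter [1] proved that with deterministic feedback $z_i=f(y_i)$,

$$C(\Theta)=\lim_{n\to\infty}\ \max_{Q_{X^n\|Z^{n-1}}}\ \inf_{\theta,s_0}\ \frac1n I(X^n\to Y^n|s_0,\theta),\tag{1}$$

where $s_0$ is the initial state and $I(X^n\to Y^n)$ is Massey's directed information. For memoryless families with output feedback they reduced (1) to the infimum of the individual capacities. They also showed, using a Gilbert–Elliott family from [4], that this reduction can fail when there is memory.

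Later work treats related questions. Loyka and Charalambous gave an information-spectrum formula for general compound channels [6]. For additive noise they showed that the compound and worst-case capacities agree under a uniformity condition, and they characterized when the strong converse holds [7]. There a uniform input is optimal for every member, so the encoder has no input distribution to learn. Lomnitz and Feder [8] adapt the input to an unknown channel with memory. Their scheme has variable rate, uses common randomness and a reliable return link, and competes with block codes that do not use feedback. For memoryless families, encoders that are told a cell of a finite partition of $\Theta$ appear in [9]. For a single FSC with output feedback, see [5], [10] and the survey [11].

We show that in (1) only channels that cannot be told apart through the feedback need to share an input distribution. The statement holds for every family on a common finite state space, and also for noisy feedback, once the family is replaced by the irreducible components of its closure. For output feedback it says that the compound capacity is the capacity of a single channel in the closure. The Gilbert–Elliott example therefore reflects a missing limit point and nothing more.

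The main difficulty is that mixing times can be unbounded over the family, so that no single training length works. We resolve it by time-sharing among codes built for many widely separated scales.

Section II states the results. Section III contains the converse and Section IV the achievability proof. Section V determines which feedback links yield the worst individual capacity. Section VI removes the Markov and ergodicity assumptions from the positivity theorem of [1], and Section VII gives single-letter formulas.

Capital letters denote random variables, $x_i^j=(x_i,\dots,x_j)$ and $x^j=x_1^j$. Logarithms are natural, and $\|\cdot\|$ is the $L_1$ norm.

## II. Problem statement and main result

Fix finite sets $\mathcal X,\mathcal Y,\mathcal Z,\mathcal S$ with $|\mathcal X|\ge2$. A *channel* $\theta$ consists of a nonempty state set $\mathcal S_\theta\subseteq\mathcal S$ and a kernel

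$$P_\theta(y,z,s'|x,s),\qquad s,s'\in\mathcal S_\theta .$$

Given the past, the input $X_i=x$ and the state $S_{i-1}=s$, this is the law of the output $Y_i$, the feedback $Z_i$ and the next state $S_i$. We call the values of the kernel its *entries*. There are at most $d=|\mathcal X||\mathcal Y||\mathcal Z||\mathcal S|^2$ of them. A sequence of channels converges if the state set is eventually constant and the entries converge, so the set of all channels is a compact metrizable space. A *family* $\Theta$ is any nonempty set of channels, and $\overline\Theta$ is its closure.

We say that the feedback passes through the *link* $V$ if every member has the form

$$P_\theta(y,z,s'|x,s)=W_\theta(y,s'|x,s)\,V(z|y).\tag{2}$$

The model of [1] is the case $V(z|y)=1\{z=f(y)\}$.

A *code-tree* $a$ of depth $n$ is a list of maps $x_i=a_i(z^{i-1})$, $1\le i\le n$. A code of rate $R$ and length $n$ assigns a tree to each of $\lceil e^{nR}\rceil$ equiprobable messages and decodes from $Y^n$. Its average error probability on $\theta$ from initial state $s_0$ is $P_e(\theta,s_0)$. A sequence of codes, one for each length, is *reliable* on $\Theta$ if $\sup_{\theta\in\Theta,s_0}P_e(\theta,s_0)\to0$. The capacity $C(\Theta)$ is the supremum of the rates of reliable sequences, and $C(\theta)=C(\{\theta\})$.

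For a random tree $A$ of depth $n$ with law $Q$, write

$$I(Q;\theta,s_0)=I(A;Y^n|s_0,\theta).$$

If $z=f(y)$, then $X^i$ is a function of $(A,Y^{i-1})$, and this quantity equals $I(X^n\to Y^n|s_0,\theta)$. In that case maximizing over $Q$ is the same as maximizing over $Q_{X^n\|Z^{n-1}}$ [1, Sec. IV].

**Definition 1.** A nonempty set $K\subseteq\mathcal S_\theta$ is *absorbing* if $P_\theta(y,z,s'|x,s)=0$ whenever $s\in K$ and $s'\notin K$. Restricting the kernel to $K$ then gives a channel $\theta|K$. A channel is *irreducible* if its only absorbing set is its whole state set. The *components* of $\theta$ are its restrictions to minimal absorbing sets. We write $\mathcal K(\Theta)$ for the set of components of members of $\overline\Theta$.

Under i.i.d. uniform inputs the state is a Markov chain, with transition matrix $T_\theta$. Its recurrent classes are the minimal absorbing sets. An irreducible channel $\phi$ thus has a unique stationary distribution $\pi_\phi$, which is positive on $\mathcal S_\phi$. The chain may be periodic, and other inputs may keep it from mixing.

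**Definition 2.** Let $\ell=2|\mathcal S|$. The *feedback law* $\lambda_\phi$ of an irreducible channel $\phi$ is the distribution of $(X^\ell,Z^\ell)$ under i.i.d. uniform inputs and $S_0\sim\pi_\phi$. Put

$$\Lambda(\Theta)=\{\lambda_\phi:\phi\in\mathcal K(\Theta)\},\qquad \Theta_\lambda=\{\phi\in\mathcal K(\Theta):\lambda_\phi=\lambda\}.$$

Our main result is the following.

**Theorem 1.** For every family $\Theta$,

$$C(\Theta)=\min_{\lambda\in\Lambda(\Theta)}C(\Theta_\lambda)=\min_{\lambda\in\Lambda(\Theta)}\ \lim_{n\to\infty}\ \max_Q\ \inf_{\phi\in\Theta_\lambda,\,s_0}\ \frac1n I(Q;\phi,s_0),\tag{3}$$

where $Q$ ranges over laws of trees of depth $n$. The minimum is attained.

The next two theorems say when the inner infimum can be removed as well.

**Theorem 2.** For a link $V$ the following are equivalent. In (b) and (c), $\Theta$ ranges over all families of the form (2), on all finite state spaces.

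(a) The rows $V(\cdot|y)$, $y\in\mathcal Y$, are linearly independent.

(b) Every $\Theta$ satisfies

$$C(\Theta)=\min_{\theta\in\overline\Theta}C(\theta)=\min_{\phi\in\mathcal K(\Theta)}C(\phi).\tag{4}$$

(c) For each $R>0$ there is one sequence of rate-$R$ codes that is reliable on every $\Theta$ with $C(\Theta)>R$.

**Theorem 3.** Let $z=f(y)$. If $f$ is one-to-one, then every family satisfies

$$C(\Theta)=\lim_{n\to\infty}\ \inf_{\theta\in\Theta,\,s_0}\ \max_{Q_{X^n\|Z^{n-1}}}\ \frac1n I(X^n\to Y^n|s_0,\theta).\tag{5}$$

Moreover, for each $R>C(\Theta)$ there is an $\alpha>0$ such that all sufficiently long rate-$R$ codes have $\sup_{\theta,s_0}P_e(\theta,s_0)\ge1-e^{-\alpha n}$. If $f$ is not one-to-one, both statements fail for a family of two memoryless channels.

## III. The code-tree formula and the converse

We first extend (1) to our feedback model. Treating code-trees as channel inputs is standard; see [12] for noisy feedback. Define

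$$J(Q,\theta)=\min_{s_0\in\mathcal S_\theta}I(Q;\theta,s_0)-\log|\mathcal S|,$$

which is continuous in $(Q,\theta)$ at each depth. To *concatenate* trees is to use them on consecutive blocks, each tree reading only the feedback from its own block. The next two statements adapt [1] and [4] and are proved in Appendix A.

**Lemma 1.** Let $Q$ be the law of a concatenation of independent trees with laws $Q_1,\dots,Q_k$. Then for all $\theta$ and $s_0$,

$$I(Q;\theta,s_0)\ge\sum_{j=1}^k\max\{J(Q_j,\theta),0\}.$$

**Proposition 1.** With $Q$ ranging over laws of trees of depth $n$,

$$C(\Theta)=\lim_{n\to\infty}\frac1n\max_Q\inf_{\theta\in\Theta,s_0}I(Q;\theta,s_0)=\sup_n\frac1n\max_Q\inf_{\theta\in\Theta}J(Q,\theta).$$

We say that a law $Q$ of depth $m$ *serves* $\theta$ at rate $R$ if $J(Q,\theta)>mR$. The channels served by $Q$ form an open set. Proposition 1 gives two facts.

- **(P1)** If $R<C(\Theta)$, then some $Q$ serves every member of $\overline\Theta$ at rate $R$.
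- **(P2)** If some $Q$ serves every member of $\Theta$ at rate $R$, then $C(\Theta)\ge R$.

In particular, $\theta\mapsto C(\theta)$ is lower semicontinuous.

Call a family *saturated* if it is compact and contains the restrictions of its members to all their absorbing sets. Let $\Theta^+$ consist of all $\theta|K$ with $\theta\in\overline\Theta$ and $K$ absorbing. For fixed $K$, being absorbing is a closed condition on $\theta$, and restriction is continuous. Hence $\Theta^+$ is saturated. It contains $\Theta$, and its irreducible members are exactly those of $\mathcal K(\Theta)$.

Since $J$ is continuous and $J(Q,\theta|K)\ge J(Q,\theta)$, Proposition 1 yields

$$C(\Theta)=C(\Theta^+)\le C(\Theta_\lambda)\qquad\text{for all }\lambda\in\Lambda(\Theta).\tag{6}$$

This is the converse part of Theorem 1. The second equality in (3) is Proposition 1 applied to $\Theta_\lambda$.

## IV. Achievability

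Replacing $\Theta$ by $\Theta^+$ changes neither side of (3), so we may assume that $\Theta$ is saturated. For $0<\epsilon\le1$ let

$$\Theta^\epsilon=\{\theta\in\Theta:\ \theta\text{ has no entry in }(0,\epsilon)\}.$$

This set is nonempty for small $\epsilon$, and it is saturated whenever it is nonempty.

The proof has three steps. We first treat $\Theta^\epsilon$ by training. We then show that the capacities of the families $\Theta^\epsilon$ determine that of $\Theta$. Finally we show that a worst feedback law exists.

### A. Achievability for families without small entries

The following estimation lemma is proved in Appendix B.

**Lemma 2.** Let $\Theta$ be saturated with $\Theta=\Theta^\epsilon$. Then $\mathcal K(\Theta)$ is compact, and $\pi_\phi$ and $\lambda_\phi$ are continuous on it. For each $\delta>0$ there are a length $t$ and an estimator $\hat\lambda=\hat\lambda(X^t,Z^t)$ with the following property. Under i.i.d. uniform inputs, for every $\theta\in\Theta$ and every $s_0$, with probability at least $1-\delta$ the state $S_t$ lies in a minimal absorbing set $K$ of $\theta$ and $\|\hat\lambda-\lambda_{\theta|K}\|<\delta$.

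**Lemma 3.** If $\Theta$ is saturated and $\Theta=\Theta^\epsilon$, then $C(\Theta)=\inf_{\lambda\in\Lambda(\Theta)}C(\Theta_\lambda)$.

*Proof.* By (6), it suffices to show that $C(\Theta)\ge R$ whenever $0<R<\inf_\lambda C(\Theta_\lambda)$.

For each $\lambda$, use (P1) to choose $Q_\lambda$ serving all of $\Theta_\lambda$ at rate $R$. The members of $\mathcal K(\Theta)$ that $Q_\lambda$ does not serve form a compact set. Their feedback laws therefore form a compact set, which misses $\lambda$. So there is an $r_\lambda>0$ such that

$$Q_\lambda\text{ serves every }\phi\in\mathcal K(\Theta)\text{ with }\|\lambda_\phi-\lambda\|<3r_\lambda.\tag{7}$$

Cover the compact set $\Lambda(\Theta)$ by finitely many open balls with centers $\lambda_1,\dots,\lambda_k$ and radii $r_i=r_{\lambda_i}$. Fix $0<\delta<\min_i r_i$, and take $t$ and $\hat\lambda$ from Lemma 2.

Let $n$ be a common multiple of the depths of the $Q_{\lambda_i}$. Let $B=(B_1,\dots,B_k)$ consist of independent trees of depth $n$, where $B_i$ is a concatenation of independent trees with law $Q_{\lambda_i}$. The encoder first sends $t$ uniform inputs, independent of $B$. It then takes $L$ to be the first index $i$ with $\|\hat\lambda-\lambda_i\|<2r_i$, or $L=1$ if there is none, and follows $B_L$. This procedure defines a random tree of depth $t+n$. Call its law $Q$.

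On the event in Lemma 2 such an index exists, and $\|\lambda_{\theta|K}-\lambda_L\|<3r_L$. By (7), with probability at least $1-\delta$ the pair $(L,S_t)$ takes a value $(i,s)$ such that $s$ belongs to a component of $\theta$ served by $Q_{\lambda_i}$. The pair is independent of $B$. Given such a value, Lemma 1 applied to that component shows that the mutual information between $B$ and $Y_{t+1}^{t+n}$ is at least $nR$. Therefore, for all $\theta\in\Theta$ and all $s_0$,

$$\begin{aligned}I(Q;\theta,s_0)&\ge I(B;Y_{t+1}^{t+n})\\&\ge I(B;Y_{t+1}^{t+n}|L,S_t)-\log(k|\mathcal S|)\\&\ge(1-\delta)nR-\log(k|\mathcal S|).\end{aligned}$$

Letting $n\to\infty$ in Proposition 1 gives $C(\Theta)\ge(1-\delta)R$. Now let $\delta\to0$. ∎

### B. Achievability for arbitrary families

The training length above depends on $\epsilon$, and a code designed for $\Theta^\epsilon$ can fail on a channel with smaller entries. It does work if those entries are extremely small, because the channel is then close to $\Theta^\epsilon$. Each design is therefore vulnerable only to entries in one interval. We make these intervals disjoint, so that a given channel can defeat at most $d$ designs. This is a pigeonhole argument over scales, of the kind familiar from regularity lemmas in combinatorics.

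**Lemma 4.** For a compact family, $C(\Theta)=\inf_\epsilon C(\Theta^\epsilon)$, where the infimum is over those $\epsilon$ for which $\Theta^\epsilon$ is nonempty.

*Proof.* Since $\Theta^\epsilon\subseteq\Theta$, only the lower bound on $C(\Theta)$ needs proof. Let $0<R<\inf_\epsilon C(\Theta^\epsilon)$, and choose $\epsilon_1$ with $\Theta^{\epsilon_1}$ nonempty.

Given $\epsilon_j$, choose $Q_j$ serving all of $\Theta^{\epsilon_j}$ at rate $R$. The sets

$$\{\theta\in\Theta:\ \theta\text{ has no entry in }(\eta,\epsilon_j)\},\qquad0<\eta<\epsilon_j,$$

are compact and decrease to $\Theta^{\epsilon_j}$ as $\eta\downarrow0$. One of them is therefore contained in the open set of channels served by $Q_j$. Take $\epsilon_{j+1}$ to be its value of $\eta$. Then

$$Q_j\text{ serves every }\theta\in\Theta\text{ that has no entry in }(\epsilon_{j+1},\epsilon_j).$$

These intervals are disjoint, and a channel has at most $d$ entries. So for $k>d$, every $\theta\in\Theta$ is served by at least $k-d$ of $Q_1,\dots,Q_k$.

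Let $m$ be a common multiple of the depths of $Q_1,\dots,Q_k$. Form a tree of depth $km$ by filling the $j$th block of length $m$ with independent trees of law $Q_j$. By Lemma 1, its law $Q$ satisfies $I(Q;\theta,s_0)\ge(k-d)mR$ for all $\theta\in\Theta$ and all $s_0$. Proposition 1 gives

$$C(\Theta)\ge\Big(1-\frac dk\Big)R-\frac{\log|\mathcal S|}{km}.$$

Let $k\to\infty$. ∎

The groups of $\Theta^\epsilon$ in Definition 2 are the nonempty sets $\Theta_\lambda\cap\Theta^\epsilon$. Lemmas 3 and 4 thus give, for saturated $\Theta$,

$$C(\Theta)=\inf_{\epsilon,\lambda}C(\Theta_\lambda\cap\Theta^\epsilon),\tag{8}$$

where the infimum is over nonempty intersections. Each term is at least $C(\Theta_\lambda)$. Together with (6), this proves for every family that

$$C(\Theta)=\inf_{\lambda\in\Lambda(\Theta)}C(\Theta_\lambda).\tag{9}$$

### C. Existence of a worst feedback law

The set $\Lambda(\Theta)$ need not be compact, because a limit of irreducible channels can have several components. We need two lemmas. The first is the classical finite test for equality of hidden Markov laws (cf. [13]); a proof is included in Appendix B.

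**Lemma 5.** Let $\phi,\phi'$ be irreducible with $\lambda_\phi=\lambda_{\phi'}$. Under i.i.d. uniform inputs and their stationary initial distributions, they give the same law to $(X^n,Z^n)$ for every $n$.

**Lemma 6.** Let $\phi_k\to\theta$ and $\phi_k'\to\theta'$, where $\phi_k,\phi'_k$ are irreducible and $\lambda_{\phi_k}=\lambda_{\phi_k'}$ for each $k$. Then $\Lambda(\{\theta\})=\Lambda(\{\theta'\})$.

*Proof.* By symmetry, it is enough to rule out a component $\theta|K$ whose law $\lambda$ is not in the finite set $\Lambda(\{\theta'\})$. Suppose there is one, and choose $0<\delta<1/4$ so that $\lambda$ is at distance more than $2\delta$ from that set.

Apply Lemma 2 to the finite saturated family $\{\theta,\theta'\}^+$. Let $E$ be the event $\|\hat\lambda-\lambda\|<\delta$, which depends only on $(X^t,Z^t)$. Under $\theta$, from any state in $K$, we have $\Pr\{E,\ S_t\in K\}\ge3/4$. Under $\theta'$, from any state, we have $\Pr\{E\}\le1/4$. By continuity, for some fixed large $k$ these bounds hold for $\phi_k$ and $\phi_k'$ with $2/3$ and $1/3$ in place of $3/4$ and $1/4$.

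Start both channels from their stationary distributions, and consider the event that $E$ occurs in each of $N$ consecutive blocks of length $t$. Its probability is at least $\pi_{\phi_k}(K)(2/3)^N$ under $\phi_k$, and at most $3^{-N}$ under $\phi'_k$. The two probabilities are equal by Lemma 5. Since $\pi_{\phi_k}(K)>0$, this is impossible for large $N$. ∎

*Proof of Theorem 1.* It remains to show that the infimum in (9) is attained. Choose $\lambda_k$ with $C(\Theta_{\lambda_k})\to C(\Theta)$, and choose $\phi_k\in\Theta_{\lambda_k}$. After passing to a subsequence, $\phi_k\to\theta$. Set

$$\Theta^*=\bigcap_{j\ge1}\overline{\bigcup_{k\ge j}\Theta_{\lambda_k}},$$

a nonempty compact subset of the saturated family $\Theta$.

Every open set containing $\Theta^*$ contains $\Theta_{\lambda_k}$ for all large $k$. By (P1) and (P2), it follows that $C(\Theta^*)\le\lim_kC(\Theta_{\lambda_k})=C(\Theta)$.

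Each member of $\Theta^*$ is a limit of channels $\phi_k'\in\Theta_{\lambda_k}$ along a subsequence. Lemma 6 therefore gives $\Lambda(\Theta^*)=\Lambda(\{\theta\})$, which is finite. Applying (9) to $\Theta^*$, we obtain a $\lambda$ with $C(\Theta^*_\lambda)=C(\Theta^*)$. Since $\Theta^*_\lambda\subseteq\Theta_\lambda$,

$$C(\Theta_\lambda)\le C(\Theta^*_\lambda)=C(\Theta^*)\le C(\Theta).$$

By (6), equality holds. ∎

## V. Feedback links that attain the worst individual capacity

### A. Proof of Theorem 2

The form (2) is preserved by limits and restrictions. For an irreducible $\phi$ of this form, define

$$W_\phi(y^n\|x^n)=\sum_{s_0,\dots,s_n}\pi_\phi(s_0)\prod_{i=1}^nW_\phi(y_i,s_i|x_i,s_{i-1}).$$

When $S_0\sim\pi_\phi$ and the tree $a$ is used,

$$\Pr\{y^n,z^n\}=W_\phi(y^n\|x^n)\prod_{i=1}^nV(z_i|y_i),\qquad x_i=a_i(z^{i-1}).\tag{10}$$

*(a) implies (b).* Suppose $\lambda_\phi=\lambda_{\phi'}$. By Lemma 5, for each $x^n$ the row vectors $W_\phi(\cdot\|x^n)$ and $W_{\phi'}(\cdot\|x^n)$ have the same product with $V^{\otimes n}$. This matrix has linearly independent rows, so the two vectors are equal. By (10), every code then satisfies

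$$\sum_s\pi_{\phi'}(s)P_e(\phi',s)=\sum_s\pi_\phi(s)P_e(\phi,s).$$

Consider a nonempty set $\Phi=\Theta_\lambda\cap(\Theta^+)^\epsilon$, and fix $\phi\in\Phi$. By Lemma 2, all stationary probabilities of members of $\Phi$ are at least some $p>0$. Hence

$$\sup_{\phi'\in\Phi,\,s}P_e(\phi',s)\le p^{-1}\max_sP_e(\phi,s),$$

and so $C(\Phi)=C(\phi)$. Equation (8), applied to $\Theta^+$, now reads $C(\Theta)=\inf_{\phi\in\mathcal K(\Theta)}C(\phi)$.

For a one-member family, this says that $C(\theta)$ is the least capacity among the finitely many components of $\theta$. Consequently $C(\Theta)=\inf_{\theta\in\overline\Theta}C(\theta)$. The infimum is attained by lower semicontinuity, which proves (4).

*(b) implies (c).* Consider the channels of the form (2) with state set $\{1,\dots,k\}$, and let $O_k$ be those with capacity above $R$. This is an open subset of a compact metric space. Let $O_{k,j}$ be the compact set of its points at distance at least $1/j$ from its complement, with $O_{k,j}=O_k$ if the complement is empty.

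The compact sets $G_j=\bigcup_{k\le j}O_{k,j}$ increase with $j$, and (b) gives $C(G_j)>R$ whenever $G_j$ is nonempty. Choose $n_1<n_2<\cdots$ so that at every length $n\ge n_j$ some rate-$R$ code has error at most $1/j$ throughout $G_j$. Use such a code for $n_j\le n<n_{j+1}$.

If $C(\Theta)>R$, then after relabeling states, $\overline\Theta$ is a compact subset of $\bigcup_{k\le|\mathcal S|}O_k$. It thus lies in $G_j$ for all large $j$, and the sequence is reliable on $\Theta$.

*If (a) fails, so do (b) and (c).* Take a row vector $u\ne0$ with $uV=0$. Its coordinates sum to zero. Its normalized positive and negative parts are therefore distributions $p_0,p_1$ on $\mathcal Y$ with disjoint supports and $p_0V=p_1V$.

Define two memoryless channels. The first has output law $p_0$ for one distinguished input letter, and $(p_0+p_1)/2$ for all other letters. The second exchanges these two laws. Each is equivalent to a Z-channel with crossover probability $1/2$, and has capacity $\log\frac54$.

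The two channels have the same $P_{Z|X}$. By Corollary 1 in Section VII, whose proof does not use Theorem 2, the capacity of the pair is $\max_{Q_X}\min_\theta I(X;Y|\theta)$. By concavity and symmetry, it is optimal to give the distinguished letter probability $1/2$. The resulting value is

$$\tfrac34\log\tfrac43<\log\tfrac54 .$$

This contradicts (b). It also contradicts (c) at any rate strictly between these two numbers. ∎

**Example 1.** The family in [4] and [1, Example 1] consists of Gilbert–Elliott channels with crossover probabilities $0$ and $1/2$ and with switching probability $2^{-j}$, $j\ge1$. Its compound feedback capacity is zero, although the individual capacities are bounded away from zero. The closure adds the channel that never switches. One component of that channel is a binary symmetric channel with crossover probability $1/2$, and it attains the minimum in (4).

### B. Proof of Theorem 3

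We need a fact about a single channel. The directed-information formula for strongly connected FSCs is stated in [11, Theorem 4.1]. We require it at the best initial state and together with a strong converse, so Appendix C gives a proof.

**Proposition 2.** Let $\phi$ be irreducible with $Z_i=Y_i$, and let $v_n$ be the maximum of $I(Q;\phi,s_0)$ over $s_0$ and over $Q$ of depth $n$. Then $v_n/n\to C(\phi)$. For each $R>C(\phi)$ there is an $\alpha>0$ such that all sufficiently long rate-$R$ codes have $P_e(\phi,s_0)\ge1-e^{-\alpha n}$ for every $s_0$.

If $f$ is one-to-one, we may take $Z_i=Y_i$. Theorem 2 provides $\theta^*\in\overline\Theta$ and a component $\phi=\theta^*|K$ with $C(\phi)=C(\Theta)$. Fix $s\in K$. Both $\max_QI(Q;\theta,s)$ and the error probability of a given code are continuous in $\theta$. Hence

$$\max_Q\inf_{\theta\in\Theta,s_0}I(Q;\theta,s_0)\le\inf_{\theta\in\Theta,s_0}\max_QI(Q;\theta,s_0)\le\max_QI(Q;\theta^*,s)\le v_n$$

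and

$$\sup_{\theta\in\Theta,s_0}P_e(\theta,s_0)\ge P_e(\phi,s).$$

Propositions 1 and 2 now give (5) and the strong converse.

If $f$ is not one-to-one, take the two channels constructed above. The right side of (5) is $\log\frac54$, which exceeds their compound capacity. The strong converse fails by an observation of Ahlswede [14]. A prefix of $\lceil\sqrt n\rceil$ copies of the distinguished letter identifies the channel to the decoder with probability tending to one. Encode half of the messages for each channel. At any rate below $\log\frac54$, the error probability is then at most $1/2+o(1)$ on both. ∎

## VI. Positivity of capacity with and without feedback

For stationary, uniformly ergodic Markovian families, [1, Sec. VI] shows that feedback cannot make a zero capacity positive. Theorem 1 lets us drop these assumptions. Call an irreducible $\phi$ *useless* if $W_\phi(y^n\|x^n)$ is independent of $x^n$ for every $n$.

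**Theorem 4.** For any family of the form (2), with any link, the following are equivalent: the feedback capacity is positive; the capacity without feedback is positive; no member of $\mathcal K(\Theta)$ is useless.

*Proof.* If $\phi\in\mathcal K(\Theta)$ is useless, then by (10) its output is independent of the message when $S_0\sim\pi_\phi$. Thus $C(\Theta)\le C(\phi)=0$. Since feedback can be ignored, it remains to show that the capacity without feedback is positive when no component is useless. For the rest of the proof, take $Z$ to be constant.

Let $\phi\in\mathcal K(\Theta)$. Write $\psi(\mu)$ for $I(X^m;Y^m)$ under uniform inputs and $S_0\sim\mu$, with $m$ chosen so that $\psi(\pi_\phi)>0$. The function $\psi$ is convex and continuous. From any initial state, send uniform inputs and let $\mu_t$ be the law of $S_t$. The windows of length $m$ fall into $m$ groups of disjoint windows, and the inputs are independent. Therefore

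$$m\,I(X^n;Y^n)\ge\sum_{t=0}^{n-m}\psi(\mu_t)\ge(n-m+1)\,\psi\Big(\frac1{n-m+1}\sum_{t=0}^{n-m}\mu_t\Big).$$

The average tends to $\pi_\phi$, so $C(\phi)\ge\psi(\pi_\phi)/m>0$.

Next, a compact family whose members all have positive capacity has positive capacity. Indeed, by (P1) and compactness there are $Q_1,\dots,Q_k$ and $\beta>0$ with $\max_iJ(Q_i,\theta)\ge\beta$ on the family. Concatenating $N$ trees of each law gives information at least $N\beta$ by Lemma 1, at a depth proportional to $N$.

Apply this observation to the finitely many components of a channel $\theta\in\overline\Theta$. Theorem 1 then gives $C(\theta)>0$. A second application, to $\overline\Theta$, completes the proof. ∎

## VII. Single-letter formulas

### A. Channels whose state is seen at both terminals

Suppose there are maps $g$ and $g'$, common to the family, such that $S_i=g(Y_i)=g'(Z_i)$ with probability one for $i\ge1$. This property passes to limits and restrictions.

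For irreducible $\phi$ let $F_\phi(z|x,s)=\sum_{y,s'}P_\phi(y,z,s'|x,s)$. The pair $(\mathcal S_\phi,F_\phi)$ determines $T_\phi$ and $\lambda_\phi$. Conversely, $\lambda_\phi$ determines this pair, because $(g'(Z_1),X_2,Z_2)$ has law $\pi_\phi(s)F_\phi(z|x,s)/|\mathcal X|$. We may thus write $\mathcal S_\lambda$ and $F_\lambda$. It also follows that $\Theta_\lambda$ is compact.

Let $\mathcal N_\lambda$ be the polytope of distributions $\nu$ on $\mathcal S_\lambda\times\mathcal X$ that satisfy

$$\sum_x\nu(s',x)=\sum_{s,x}\nu(s,x)\sum_{z:\,g'(z)=s'}F_\lambda(z|x,s)\qquad\text{for all }s'.\tag{11}$$

Let $\mathcal I(\nu,\phi)=I(X;Y|S)$ for one use of $\phi$ in which the current state and input have law $\nu$. This function is continuous, and it is concave in $\nu$. For a single known channel, formulas of the following kind appear in [15], [16].

**Theorem 5.** If $S_i=g(Y_i)=g'(Z_i)$ as above, then

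$$C(\Theta)=\min_{\lambda\in\Lambda(\Theta)}\ \max_{\nu\in\mathcal N_\lambda}\ \min_{\phi\in\Theta_\lambda}\ \mathcal I(\nu,\phi).$$

*Proof.* By Theorem 1, it suffices to evaluate $C(\Theta_\lambda)$.

For the upper bound, fix $s_0$ and a law $Q$ of depth $n$. The law $\nu_i$ of $(S_{i-1},X_i)$ is determined by $Q$, $s_0$ and $F_\lambda$, so it is the same for all $\phi\in\Theta_\lambda$. Since $S_{i-1}$ is a function of $Y^{i-1}$,

$$I(Q;\phi,s_0)\le\sum_{i=1}^n\big[H(Y_i|S_{i-1})-H(Y_i|X_i,S_{i-1})\big]=\sum_{i=1}^n\mathcal I(\nu_i,\phi)\le n\,\mathcal I(\bar\nu,\phi),$$

where $\bar\nu=\frac1n\sum_i\nu_i$. The two sides of (11) differ by at most $1/n$ at $\bar\nu$. All limit points of such averages therefore lie in $\mathcal N_\lambda$. The upper bound follows from Proposition 1 and the continuity of $\min_\phi\mathcal I(\cdot,\phi)$.

For the lower bound it is enough to consider strictly positive $\nu\in\mathcal N_\lambda$. These are dense, because $\mathcal N_\lambda$ contains $\pi_\phi(s)/|\mathcal X|$. Draw independent random maps $U_2,\dots,U_n$ from states to inputs, with $U_i(s)\sim\nu(\cdot|s)$. Send a fixed $X_1$, and then $X_i=U_i(g'(Z_{i-1}))$. For $i\ge2$,

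$$I(U_2^n;Y_i|Y^{i-1})=I(X_i;Y_i|S_{i-1}).$$

The states $S_1,S_2,\dots$ form an irreducible Markov chain that is the same for all $\phi\in\Theta_\lambda$. By (11), its stationary law is the state marginal of $\nu$. The averages of the terms above therefore converge to $\mathcal I(\nu,\phi)$, uniformly in $\phi$ and $s_0$. Proposition 1 completes the proof. ∎

### B. Memoryless channels

Taking a single state gives the following.

**Corollary 1.** For any family of memoryless channels $P_\theta(y,z|x)$ on finite alphabets,

$$C(\Theta)=\min_{\theta\in\overline\Theta}\ \max_{Q_X}\ \min_{\theta'\in\overline\Theta:\ P_{Z|X,\theta'}=P_{Z|X,\theta}}I(X;Y|\theta').$$

For constant $Z$ this is the formula of [2], [3]. For $Z=Y$ it is the memoryless result of [1].

## VIII. Conclusion

The feedback capacity of a compound FSC is the capacity of one group of irreducible channels that share a feedback law. When the output returns through a memoryless link with linearly independent rows, however noisy, one channel in the closure of the family determines the capacity. One sequence of codes at each rate then works for all families whose capacity exceeds that rate.

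Some limitations remain. Formula (3) is multi-letter in general, and without feedback it only removes the transient states. The compactness arguments give no explicit blocklengths. The strong converse is proved only for noiseless output feedback, and we have not determined the noisy links to which it extends.

## Appendix A. Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Let $A_j$, $Y_{(j)}$ and $S_{(j)}$ be the tree, the outputs and the starting state of block $j$. The trees are independent, so $I(Q;\theta,s_0)\ge\sum_jI(A_j;Y_{(j)})$. Each term is nonnegative. Since $S_{(j)}$ is independent of $A_j$, we also have

$$I(A_j;Y_{(j)})\ge I(A_j;Y_{(j)}|S_{(j)})-\log|\mathcal S|\ge J(Q_j,\theta).\qquad∎$$

*Proof of Proposition 1.* Put $C_n=\frac1n\max_Q\inf_{\theta,s_0}I(Q;\theta,s_0)$ and $c=\sup_n(C_n-\frac1n\log|\mathcal S|)$. Fano's inequality, with $Q$ the law of the tree of a uniform message, gives

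$$C(\Theta)\le\liminf_nC_n\le\limsup_nC_n\le c.$$

For the reverse inequality we use the theorem of Lapidoth and Telatar [4]. It states that any family of FSCs with common finite input, output and state alphabets, unknown initial state and no feedback has capacity

$$\lim_{N\to\infty}\frac1N\max_{Q_{X^N}}\inf_{\theta,s_0}I(X^N;Y^N|s_0,\theta).$$

To obtain a common state set, give each state outside $\mathcal S_\theta$ the outgoing law of a fixed state of $\mathcal S_\theta$. This changes neither worst-case errors nor worst-case informations.

Fix a law $Q$ of depth $m$. Regard $m$ uses of $\theta$ as one use of an FSC without feedback, whose input is a tree of depth $m$ and whose output is $Y^m$. By the quoted theorem and Lemma 1, the resulting family has capacity at least $\inf_\theta J(Q,\theta)$. Its codes are feedback codes for $\Theta$ with lengths divisible by $m$, and other lengths are obtained by padding. Thus $C(\Theta)\ge\frac1m\inf_\theta J(Q,\theta)$, and so $C(\Theta)\ge c$. ∎

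## Appendix B. Proofs of Lemmas 2 and 5

*Proof of Lemma 2.* Along a convergent sequence in $\Theta=\Theta^\epsilon$, the zero entries are eventually those of the limit. Irreducibility depends only on the zero entries, so $\mathcal K(\Theta)$ is compact. Uniqueness of the stationary distribution makes $\pi_\phi$ continuous on this set, and hence also $\lambda_\phi$.

Let $t=N+\ell-1$, and let $\hat\lambda$ be the empirical distribution of the windows $\omega_i=(X_{i+1}^{i+\ell},Z_{i+1}^{i+\ell})$, $0\le i<N$.

First take $\phi\in\mathcal K(\Theta)$ with any initial state. Fix a word $w$ and put $h(s)=\Pr\{\omega_0=w|S_0=s\}$, so that $\pi_\phi h=\lambda_\phi(w)$. The variables $1\{\omega_i=w\}-h(S_i)$ are bounded by one and are orthogonal at lags of $\ell$ or more. Their sum thus has second moment at most $2\ell N$.

The matrix $\mathrm{Id}-T_\phi+\mathbf 1\pi_\phi$ is invertible by irreducibility. Define

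$$v=(\mathrm{Id}-T_\phi+\mathbf 1\pi_\phi)^{-1}\big(h-\lambda_\phi(w)\mathbf 1\big).$$

Then $\pi_\phi v=0$, so $v-T_\phi v=h-\lambda_\phi(w)\mathbf 1$. By continuity, $v$ is bounded uniformly over $\mathcal K(\Theta)$. We have

$$\sum_{i<N}\big(h(S_i)-\lambda_\phi(w)\big)=v(S_0)-v(S_N)+\sum_{i<N}\big(v(S_{i+1})-(T_\phi v)(S_i)\big),$$

and the last sum is a martingale with uniformly bounded increments. Summing over the finitely many words gives $\mathbb E\|\hat\lambda-\lambda_\phi\|=O(N^{-1/2})$, uniformly in $\phi$ and the initial state.

Now take any $\theta\in\Theta$. From every state, a minimal absorbing set is reached within $|\mathcal S|$ steps with probability at least $(\epsilon/|\mathcal X|)^{|\mathcal S|}$. So there is a $t_0$, independent of $\theta$ and $s_0$, such that $S_{t_0}$ lies in a minimal absorbing set with probability at least $1-\delta/2$. Condition on $S_{t_0}$ and apply the preceding bound to the windows with $i\ge t_0$. The first $t_0$ windows change the empirical distribution by at most $2t_0/N$. Markov's inequality gives the claim for large $N$. ∎

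*Proof of Lemma 5.* For $u=(x,z)$, let $M_u$ be the block-diagonal matrix whose first block has entries $|\mathcal X|^{-1}\sum_yP_\phi(y,z,s'|x,s)$ and whose second block is defined likewise from $\phi'$. The two probabilities of a word $u_1\cdots u_n$ differ by

$$(\pi_\phi,-\pi_{\phi'})\,M_{u_1}\cdots M_{u_n}\mathbf 1 .$$

Let $L_k$ be the span of the vectors $M_{u_1}\cdots M_{u_n}\mathbf 1$ with $0\le n\le k$. Since $L_{k+1}=L_0+\sum_uM_uL_k$, these spaces stop growing as soon as two consecutive ones agree. Their dimension is at most $\ell$, so all of them lie in $L_\ell$. By hypothesis, $(\pi_\phi,-\pi_{\phi'})$ annihilates $L_\ell$. ∎

## Appendix C. Proof of Proposition 2

Let $u_m$ be the capacity of the memoryless channel with input $(a,s_0)$, where $a$ has depth $m$, and output $(Y^m,S_m)$. Put $\Gamma=\inf_mu_m/m$. Since $I(A,S_0;Y^n,S_n)\le I(A;Y^n|S_0)+2\log|\mathcal S|$,

$$v_n\ge n\Gamma-2\log|\mathcal S|.\tag{12}$$

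We prove a strong converse above $\Gamma$, in the manner of Arimoto [17], and then show that $\Gamma$ is achievable.

*Step 1: a tail bound.* Fix $\eta>0$, and choose $m$ with $u_m<m(\Gamma+\eta)$. The capacity-achieving output law $q$ satisfies $D(P(\cdot|a,s)\|q)\le u_m$ for every input $(a,s)$ [18, Theorem 4.5.1]. There are finitely many inputs, and the Rényi divergence of order $1+\rho$ tends to $D$ as $\rho\downarrow0$. So for some $\rho\in(0,1]$ and all $(a,s)$,

$$\sum_{y^m,s'}P(y^m,s'|a,s)^{1+\rho}q(y^m,s')^{-\rho}\le c:=e^{\rho m(\Gamma+\eta)}.$$

Extend a tree of depth $t$ to $N=\lceil t/m\rceil$ blocks. The subtree used in each block is determined by the earlier outputs. Summing from the last block to the first therefore bounds the corresponding sum against $q^{\otimes N}$ by $c^N$.

The function $(p,q)\mapsto p^{1+\rho}q^{-\rho}$ is convex and homogeneous of degree one. The bound thus survives marginalization and averaging over the initial state. Let $q_t$ be the marginal of $q^{\otimes N}$ on the first $t$ outputs. For every tree $a$ and every initial distribution $\mu$,

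$$\sum_{y^t}P(y^t|a,\mu)^{1+\rho}q_t(y^t)^{-\rho}\le c\,e^{\rho t(\Gamma+\eta)}.$$

Now let $B$ be a finite-valued random variable that determines the tree and may be correlated with $S_0$. Let $\imath=\log[P(Y^t|B)/P(Y^t)]$. Apply Markov's inequality to $(P(Y^t|B)/q_t(Y^t))^\rho$ and to $q_t(Y^t)/P(Y^t)$. For all $\gamma\ge0$ this gives

$$\Pr\{\imath>t(\Gamma+\eta)+2\gamma\}\le(c+1)e^{-\rho\gamma}.\tag{13}$$

*Step 2: the strong converse.* Take $B$ to be the message of a code with $M\ge e^{nR}$ messages. The Verdú–Han bound [19] states that

$$1-P_e\le\Pr\{\imath>\log M-\gamma\}+e^{-\gamma}.$$

For $R>\Gamma$, put $\eta=(R-\Gamma)/4$ and $\gamma=n\eta$. Then (13) gives $1-P_e(\phi,s_0)\le(c+2)e^{-\rho\eta n}$ for every $s_0$. In particular, $C(\phi)\le\Gamma$.

*Step 3: an optimal input gains information steadily.* Let $(Q_n,s_n^*)$ attain $v_n$, and let $P^*$ be the resulting law. For $a$ in the support of $Q_n$ put

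$$\imath_t(a,y^t)=\log\frac{P^*(y^t|a)}{P^*(y^t)},$$

with $\imath_0=0$, and with the value $-\infty$ when the numerator vanishes.

Integrating (13) gives $\mathbb E^*(\imath_n-n(\Gamma+\eta))^+\le2(c+1)/\rho$. As $\eta$ is arbitrary, $\mathbb E^*(\imath_n/n-\Gamma)^+\to0$. Since $\mathbb E^*\imath_n=v_n$, it follows from (12) that $v_n/n\to\Gamma$ and that $\imath_n/n\to\Gamma$ in probability.

Fix $\delta>0$. Given $Y^t=y^t$, the difference $\imath_n-\imath_t$ is a density of the kind in (13), for $n-t$ uses with $B=A$ and initial state $S_t$. Take $\eta=\delta/4$ and $\gamma=n\delta/8$. By a union bound, with probability tending to one, $\imath_n-\imath_t\le(n-t)\Gamma+n\delta/2$ for all $t\le n$. Hence, for all large $n$,

$$P^*\{\imath_t\ge t\Gamma-n\delta\ \text{ for all }t\le n\}\ge\tfrac12.\tag{14}$$

*Step 4: restarting.* A *preamble* consists of $D$ uniform inputs, with $D$ uniform on $\{0,\dots,|\mathcal S|-1\}$. By irreducibility, a preamble leads from any state to any prescribed state with probability at least some $p>0$ that depends only on $\phi$.

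Fix $k$, and let $B=(B_1,\dots,B_k)$ be independent trees with law $Q_n$. The encoder makes up to $k$ attempts within $n$ channel uses. In attempt $j$ it sends a fresh preamble and then follows $B_j$. It evaluates $\imath_t(B_j,\cdot)$ on the $t$ outputs received since that preamble, and abandons the attempt as soon as the value falls below $t\Gamma-n\delta$. After $k$ abandoned attempts it sends a fixed letter. Let $Q$ be the law of the resulting tree.

By (14), whatever the past, an attempt is never abandoned with probability at least $p/2$. So from any initial state, with probability at least $\kappa=1-(1-p/2)^k$, all $n$ uses belong to attempts. On this event, delete the preambles and the last symbol of each abandoned attempt. The remaining intervals have lengths $t_j$ with $\sum_jt_j\ge n-k|\mathcal S|$, and the density of $B_j$ on the $j$th interval is at least $t_j\Gamma-n\delta$.

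Define the nonnegative function

$$G(b,y^n)=\sum_{j=1}^k\ \max_{0\le r\le r'\le n}\ \imath_{r'-r}(b_j,y_{r+1}^{r'}).$$

We have shown that $\mathbb E\,G(B,Y^n)\ge\kappa(n-k|\mathcal S|)\Gamma-kn\delta$ for large $n$.

For every fixed string $y^t$ we have $\mathbb E\,e^{\imath_t(B_j,y^t)}\le1$. By independence of the $B_j$, it follows that $\mathbb E\,e^{G(B,y^n)}\le(n+1)^{2k}$ for every fixed $y^n$. The Donsker–Varadhan inequality states that $I(B;Y^n)\ge\mathbb E\,G-\log\mathbb E_{P_B\times P_{Y^n}}e^G$. It yields, for every $s_0$,

$$I(Q;\phi,s_0)\ge I(B;Y^n)\ge\kappa(n-k|\mathcal S|)\Gamma-kn\delta-2k\log(n+1).$$

By Proposition 1, $C(\phi)\ge\kappa\Gamma-k\delta$. Letting $\delta\to0$ and then $k\to\infty$ gives $C(\phi)\ge\Gamma$. Thus $C(\phi)=\Gamma$, and Steps 2 and 3 give the two assertions. ∎
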